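# SA-Ledger: Socially Optimal and Unexploitable Learning in Every Symmetric Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn together should reach the socially optimal outcome, and a selfish agent should gain nothing by running a different algorithm. We prove that one learning rule, SA-Ledger, meets both goals in every finite symmetric game. An agent observes only its own reward and a private unbiased estimate of the group's average reward. It sees no other agent's actions, knows neither the game nor the number of players, and has no communication channel or shared randomness. In self-play every agent earns the optimal average reward, even when the optimum requires different roles. A deviator who knows the game and everyone's private history cannot earn more than the group average in the long run. The rule is therefore a Nash equilibrium of all these repeated games at once. With $N$ agents and $K$ actions, the error after $t$ rounds is $\mathrm{poly}(N,K)\,t^{-\Omega(1/K)}$, and the order of the exponent is optimal. The result fails if symmetry is dropped, or if the average is replaced by the minimum, maximum or median reward. The proof rests on a comparison principle that keeps independent learners synchronized even when an opponent treats them differently.

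**Keywords:** Multiagent Reinforcement Learning · Social Welfare · Learning Equilibrium · Private Monitoring

## 1 Introduction

The designer of a learning agent rarely controls all the agents it will meet. This creates a conflict, already visible in the prisoner's dilemma (PD) of Table 1. Agents that maximize their own rewards end at $(D,D)$ and earn 1. Agents that maximize the total reward earn 3 together, but a defector takes 5 from them.

| 1's payoff / 2's payoff | C | D |
|---|---|---|
| **C** | 3/3 | 0/5 |
| **D** | 5/0 | 1/1 |

*Table 1: The prisoner's dilemma.*

Zhang et al. [1] asked for a learner that is socially optimal in self-play and is not exploited by selfish agents. Their algorithms, SA-IGA and SA-PGA, compare the agent's reward with the group average and become less cooperative when the agent falls behind. SA-PGA needs only these two numbers as feedback. Their theory concerns the local stability of rest points in two-player, two-action games, and their evidence against exploitation is experimental.

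In this paper we ask how much these two numbers can achieve. We construct a rule, the Socially-aware Ledger (SA-Ledger), with the following properties in every finite symmetric game (Theorem 4).

1. In self-play, each agent's average reward converges to the largest possible group average.
2. Against one arbitrary opponent, no agent following the rule falls behind the group average. In particular, deviating from the rule does not pay.
3. Against any coalition, the remaining agents keep up with the group average as well as the best common mixed action would, although they know neither the game nor the coalition's size.

The main difficulty appears with three or more agents. A defence may work only if all the honest agents adopt it together. But a deviator can hurt one agent while keeping the others satisfied, or push just one of them over a punishment threshold. We solve this with an update under which the agents' internal states cannot be driven apart faster than their estimation errors add up.

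Section 2 discusses earlier work and Section 3 gives the model. Section 4 introduces and analyzes the ledger. Section 5 completes the algorithm and proves the main theorem. Section 6 gives applications and impossibility results, and Section 7 concludes.

## 2 Related Works

One line of work seeks efficiency when everyone follows the same rule. Marden, Young and Pao [2] maximize welfare in interdependent games using own rewards only. Shah and Marden [3] recently proved that every rule with this feedback and guarantee rewards a deviator in some game, and suggested that robustness may require communication or coordination. We show that in symmetric games one additional noisy number is enough.

The requirement that learning algorithms be in equilibrium with each other is due to Brafman and Tennenholtz [4]. The closest result to ours is their optimal learning equilibrium for symmetric games [5], where agents observe each other's actions but not each other's rewards. Weaker monitoring has been handled for special payoff structures, namely symmetric congestion games [6] and multi-player bandits [7]. To our knowledge, no earlier result covers all symmetric games when actions are hidden. The price is speed: our convergence time is polynomial for each fixed number of actions, but exponential in that number. Sugaya's folk theorem for private monitoring [8] gives exact discounted equilibria, but assumes a known game and identifiability conditions on the signals.

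Another line of work controls relative payoffs. Smale [9] studied PD strategies driven by average payoffs. Murase and Baek [10] built *friendly rivals* for the known public goods game with observed actions. These strategies cooperate with each other and are never outscored. We use their observation that these two properties imply equilibrium. The relative-payoff game in Lemma 1 goes back to Schaffer [11], and Ge et al. [12] use the same minimax identity. They also show that a lone agent cannot always secure an equal share.

Two of our technical ideas have precedents. Theorem 1 is modeled on the fact that order-preserving maps that commute with adding constants are nonexpansive [13]. Varying a threshold so that independent estimates lead to the same decision is a device from reproducible learning [14].

## 3 Background

### 3.1 Game theory

There are $N\ge2$ agents with a common action set $A=\{1,\dots,K\}$, where $K\ge2$. Agent $i$ has mean reward $u_i:A^N\to[0,1]$, extended multilinearly to mixed actions. Numerical examples are understood to be rescaled to $[0,1]$.

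The game is *symmetric* if $u_i(a)$ is a function of $a_i$ and the multiset of the other actions, and this function is the same for all $i$. The *welfare* and the *social optimum* are
$$W(a)=\frac1N\sum_i u_i(a),\qquad W^*=\max_{a\in A^N}W(a).$$
We call $W-u_i$ the *lag* of agent $i$. For $0\le k<N$, define
$$d_k=\min_{x}\ \max_{y\in A^k}\ (W-u_1)(\underbrace{x,\dots,x}_{N-k},y),\tag{1}$$
where $x$ ranges over mixed actions. This is the smallest lag that $N-k$ agents who know the game can guarantee with a common mixed action.

**Lemma 1.** *In a symmetric game:*

*(a) if the agents randomize independently, two agents with the same mixed action have the same expected reward;*

*(b) $d_k\ge0$ for all $k$, and $d_0=d_1=0$.*

*Proof.* For (a), exchanging the two agents preserves the distribution of the joint action and exchanges their mean rewards.

By (a), the lag is zero when everyone plays $x$. Hence $d_0=0$, and averaging over $y$ gives $d_k\ge0$.

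Every finite symmetric game has an equilibrium in which all agents use the same mixed action [15]. Let $x$ be such an equilibrium for the payoffs $u_i-W$. Its payoff is zero, so $(u_N-W)(x,\dots,x,y)\le0$ for every action $y$. The left side is the sum of the other $N-1$ lags, which are equal by (a). Thus $d_1\le0$. ∎

### 3.2 Learning from own and average rewards

In round $t$ the agents simultaneously choose a joint action $a^t$. Agent $i$ then privately observes its reward $r_i^t\in[0,1]$ and a signal $z_i^t\in[0,1]$. We assume only that
$$\mathbb E[r_i^t\mid\text{past},a^t]=u_i(a^t),\qquad \mathbb E[z_i^t\mid\text{past},a^t]=W(a^t).$$
For example, $z_i^t$ may be the average of the realized rewards, as in SA-PGA. It may also be the reward of one uniformly sampled agent.

A *learning rule* chooses actions using the agent's own history and private randomness. Agents that follow our rule are *learners*. They all start in round 1 and know only the labeled set $A$.

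The other $k$ agents, where $0\le k<N$, are *outsiders*. They may use any joint strategy, and may know the game and the whole past, including the learners' internal states. They cannot see the learners' current action draws. *Self-play* is the case $k=0$.

## 4 Socially-aware Ledger (SA-Ledger)

SA-IGA accumulates an agent's lag in one number, its social attitude. Our agent keeps a *ledger* with one entry for each way of playing. Lag is charged to the option in use, which makes that option less attractive. Crucially, a charge is never allowed to exceed the option's lead over the runner-up.

Fix an integer $n\ge1$ and put
$$m=(n+1)^{K+1},\qquad \eta=m^{-4},\qquad \tau=m^{-7}/4 .$$
A *block* consists of $m^{15}$ rounds. The powers of $m$ are chosen for ease of checking and are not optimized.

An *option* prescribes play for one block and carries a *tolerance*. There are two kinds.

- A **role** is a pair $(\omega,\rho)$. Here $\omega=(\omega_0,\omega_1,\dots)$ is a nondecreasing word over $A$ of length $1\le|\omega|\le n$, and $0\le\rho<|\omega|$. In round $s$ of the block it plays $\omega_{(\rho+s)\bmod|\omega|}$. Its tolerance is $1/n$.
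- A **defence** is a pair $(x,\lambda)$. Here $x$ is a mixed action whose probabilities are multiples of $1/n$, and $\lambda\in\{1/n,2/n,\dots,1\}$. It samples $x$ afresh in every round. Its tolerance is $\lambda$.

There are at most $n(n+1)^K$ roles and $n(n+1)^{K-1}$ defences, hence at most $m$ options. Number them $1,2,\dots$, with the roles first and then the defences in order of nondecreasing tolerance. Option $j$ has tolerance $\lambda_j$. Its *slope* $c_j$ and *guard* $g_j$ are
$$(c_j,g_j)=\begin{cases}(j,\ 0)&\text{for a role,}\\ (jm^5,\ 4m^4)&\text{for a defence.}\end{cases}$$
We write $\xi^+=\max\{\xi,0\}$.

> **Algorithm 1: One run, given a favoured role**
>
> 1. Set $L(j)=-m^4$ for the favoured role, and $L(j)=0$ for all other options.
> 2. Repeat Steps 3–6 for $m^{15}$ blocks, with $\theta$ cycling through $1,2,\dots,m^3$.
> 3. Compute the *scores* $\sigma(l)=L(l)+c_l\theta$. Select the first option $j$ of least score. Its *lead* is $\gamma=\min_{l\ne j}\sigma(l)-\sigma(j)$.
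> 4. Play option $j$ for one block.
> 5. Let $\hat d$ be the block average of $z_i^t-r_i^t$. The *excess* is $e=(\hat d-\lambda_j)^+\in[0,1]$.
> 6. Increase $L(j)$ by $\min\{\eta e,\ (\gamma-g_j)^+\}$.

Throughout this section all learners start a run together. Their favoured roles are arbitrary and may differ.

### 4.1 Theoretical Modeling and Analysis of SA-Ledger

We first establish a deterministic comparison principle. It assumes nothing about what two agents experience when they select different options.

**Theorem 1.** *Two learners enter a block with ledgers $L$ and $L'$. Suppose that, if they select the same option, their excesses differ by at most $\nu$. Then the update increases $\max_l\,(L(l)-L'(l))$ by at most $\eta\nu$.*

*Proof.* Let $\Delta$ be this maximum before the update, and use primes for the second learner. Both use the same $\theta$, so $\sigma(l)\le\sigma'(l)+\Delta$ for all $l$.

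Entries never decrease. We therefore need only check the option $j$ selected by the first learner, and only when its increment $\delta$ is positive. In that case $\delta\le\eta e$ and $\delta\le\gamma-g_j$.

Suppose the second learner selects $j'\neq j$. Then
$$\sigma(j)+\delta\ \le\ \sigma(j')\ \le\ \sigma'(j')+\Delta\ \le\ \sigma'(j)+\Delta .$$
The new difference at $j$ is thus at most $\Delta$.

Suppose instead that it selects $j$. Its increment satisfies $\delta'\ge\min\{\eta e',\gamma'-g_j\}$. We have both
$$\sigma(j)+\delta\le\sigma(j)+\eta e\le\sigma'(j)+\eta e'+\Delta+\eta\nu$$
and
$$\sigma(j)+\delta\le\min_{l\ne j}\sigma(l)-g_j\le\min_{l\ne j}\sigma'(l)-g_j+\Delta=\sigma'(j)+(\gamma'-g_j)+\Delta .$$
Together these give $\sigma(j)+\delta\le\sigma'(j)+\delta'+\Delta+\eta\nu$. ∎

Intuitively, an outsider who keeps hurting one learner drives it to the option that another learner is using. There, by symmetry, the outsider cannot hurt one without hurting the other.

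To apply Theorem 1 we separate out the noise. Let $\mathcal F_t$ contain everything that precedes the learners' action draws in round $t$, including the outsiders' round-$t$ actions. Put
$$\bar u_i^t=\mathbb E[r_i^t\mid\mathcal F_t],\qquad \bar W^t=\mathbb E[W(a^t)\mid\mathcal F_t].$$
A block is *accurate* if, for every learner $i$, the block averages of $r_i^t-\bar u_i^t$ and of $z_i^t-\bar W^t$ have absolute value at most $\tau$. In an accurate block, $\hat d$ is within $2\tau$ of the block average of $\bar W^t-\bar u_i^t$.

**Corollary 1.** *Suppose that all blocks of a run are accurate. If a learner increases the entry of a defence $j$ in some block, then every learner selected $j$ in that block.*

*Proof.* Two learners with the same option use the same mixed action in each round of the block. By Lemma 1(a) they have the same $\bar u_i^t$, so their excesses differ by at most $4\tau=m^{-7}$.

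Apply Theorem 1 in both directions. Throughout the run, any two ledgers satisfy
$$\|L-L'\|_\infty\le m^4+m^{15}\cdot m^{-4}\cdot m^{-7}=2m^4 .$$
An increase of a defence entry requires $\gamma>4m^4$. For any other learner and any $l\ne j$, we then have $\sigma'(l)-\sigma'(j)\ge\gamma-4m^4>0$. ∎

### 4.2 Dynamics Analysis of SA-Ledger

Corollary 1 says that a defence is charged only if it fails while all learners use it. A good defence is therefore never charged, and its score bounds the whole ledger.

**Theorem 2.** *Let $n\ge10NK$, and suppose that all blocks of a run are accurate. Against any $k$ outsiders, the run average of $\bar W^t-\bar u_i^t$ is at most $d_k+2NK/n+4/m$ for every learner $i$.*

*Proof.* **Step 1: one defence is never charged.** Take a minimizer in (1). Round its first $K-1$ probabilities down to multiples of $1/n$, and give the remainder to the last action. The result $x^*$ is within total variation distance $(K-1)/n$ of the minimizer.

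Lags lie in $[-1,1]$. So when all learners play $x^*$, each has expected lag at most $d_k+2N(K-1)/n$, whatever the outsiders do.

Let $\lambda^*$ be the least available tolerance that is at least
$$\min\{1,\ d_k+2N(K-1)/n+2\tau\}.$$
Then $\lambda^*\le d_k+2NK/n$. Let $j^*$ be the defence $(x^*,\lambda^*)$. When all learners select $j^*$, every excess is zero. By Corollary 1, $L(j^*)=0$ for every learner throughout the run.

**Step 2: the ledger is bounded.** Fix a learner. An option $j>j^*$ has a nonnegative entry and a larger slope than $j^*$, so it is never selected. Every selected option thus has tolerance at most $\lambda^*$.

An update never lifts a score above the runner-up's score, and $\sigma(j^*)=c_{j^*}\theta\le m^9$. Hence all entries stay at most $m^9$. The increments over the run therefore sum to at most $m^{10}+m^4\le2m^{10}$.

Call a block *capped* if its increment is less than $\eta e$. The excesses of the uncapped blocks sum to at most $2m^{10}/\eta=2m^{14}$.

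**Step 3: few blocks are capped.** In a capped block, let $j$ be the selected option and $l$ a runner-up. Then
$$|\sigma(j)-\sigma(l)|=\gamma<g_j+\eta\le\tfrac14|c_j-c_l|.\tag{2}$$
For the last inequality, use $|c_j-c_l|\ge1$ when $j$ is a role. When $j$ is a defence, use $|c_j-c_l|\ge m^5$ and $m\ge17$.

Consider one cycle of $\theta$, consisting of $m^3$ blocks. During it, $L(j)-L(l)$ varies by at most $m^3\eta\le\frac14|c_j-c_l|$. The values of $\sigma(j)-\sigma(l)$ in two different blocks of the cycle therefore differ by at least $\frac34|c_j-c_l|$.

Consequently each unordered pair $\{j,l\}$ satisfies (2) at most once per cycle. There are $m^{12}$ cycles and fewer than $m^2$ pairs, so at most $m^{14}$ blocks are capped.

**Step 4: summation.** By Steps 2 and 3, the excesses sum to at most $3m^{14}$. In each block, the average of $\bar W^t-\bar u_i^t$ is at most
$$\hat d+2\tau\le\lambda^*+e+2\tau.$$
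Averaging over the $m^{15}$ blocks gives at most $\lambda^*+3/m+2\tau$, which proves the claim. ∎

## 5 A Complete Algorithm

Theorem 2 holds for all choices of favoured roles. The procedure that chooses them therefore has to work only in self-play. Outsiders may disrupt it freely, provided it takes a negligible share of the time.

Let $F$ be the set of nondecreasing maps $\{1,\dots,n^2\}\to A$, listed in a fixed order that starts with the constant map $\mathbf 1$. Let $F^+$ be the set of maps that differ from a member of $F$ in at most one place, also in a fixed order. Then
$$|F^+|\le Kn^2(n^2+1)^{K-1}\le m^3 .$$

> **Algorithm 2: SA-Ledger**
>
> For *epochs* $n=1,2,\dots$, with the parameters of Section 4:
>
> 1. Draw a private label $v$ uniformly from $\{1,\dots,n^2\}$.
> 2. For each $f\in F^+$, play $f(v)$ for one block. Let $\hat W(f)$ be the average signal in that block.
> 3. Let $U$ be the set of labels $v'$ for which some $f,f'\in F^+$ differ only at $v'$ and satisfy $|\hat W(f)-\hat W(f')|>2\tau$.
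> 4. For $p=1,\dots,m$:
>    - Put $\beta_p=1/n+p/(nm)$. Let $f_p$ be the first $f\in F$ with $\hat W(f)\ge\max_{f'\in F}\hat W(f')-\beta_p$.
>    - If $f_p\ne\mathbf 1$, $v\in U$ and $|U|\le n$, favour the role $(\omega,\rho)$. Here $\omega$ lists the values of $f_p$ on $U$ in increasing order of labels, and $\rho$ counts the members of $U$ below $v$. Otherwise favour the role given by the one-letter word $(1)$.
>    - Perform one run of Algorithm 1.

All learners follow the same timetable. Epoch $n$ has $m^{31}$ rounds of runs and at most $m^{18}$ rounds of search.

**Theorem 3.** *Consider an epoch $n\ge10NK$ in self-play. If the labels are distinct and all blocks are accurate, then the epoch average of $\bar u_i^t$ is at least $W^*-4/n$ for every agent $i$.*

*Proof.* Let $v_1,\dots,v_N$ be the labels, and write $W(f)=W(f(v_1),\dots,f(v_N))$. Each agent's estimate $\hat W(f)$ is within $\tau$ of $W(f)$. Any multiset of actions can be assigned to distinct labels by a nondecreasing map, so $\max_{f\in F}W(f)=W^*$.

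**Step 1: agreement on the plan.** Call $p$ *clear* if $|W(a)-W^*+\beta_p|>2\tau$ for every joint action $a$. The $\beta_p$ are spaced more than $4\tau$ apart, and $W$ takes at most $(N+1)^{K-1}\le m/n$ values. Hence at most a fraction $1/n$ of the indices $p$ are not clear.

Fix a clear $p$. For every agent and every $f\in F$, the quantity $\hat W(f)-\max_F\hat W+\beta_p$ has the same sign as $W(f)-W^*+\beta_p$. All agents therefore choose the same $f_p$, namely the first $f$ with $W(f)\ge W^*-\beta_p$. In particular $W(f_p)\ge W^*-2/n$.

**Step 2: agreement on the labels.** Suppose $f_p\ne\mathbf 1$. We claim that every agent finds $U=\{v_1,\dots,v_N\}$.

Changing a map at an unused label does not change $W(f)$, so no unused label enters $U$.

For the converse, note that $W^*-W(\mathbf 1)>1/n$. Move from $(1,\dots,1)$ to an optimal joint action, changing one agent's action at a time. Some step changes the welfare by more than $1/(nN)>4\tau$. In that step, one agent switches between two actions while the others play a fixed multiset.

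Given any $v_i$, assign this multiset to the other used labels by a map in $F$. Overwriting its value at $v_i$ with each of the two actions gives two maps in $F^+$. Their estimates differ by more than $2\tau$, so $v_i\in U$.

**Step 3: the agents keep their roles.** Suppose all agents play their favoured roles for a block. If $f_p=\mathbf 1$, each has mean reward $W(f_p)$ in every round. Otherwise they hold the $N$ different shifts of one word of length $N$. The welfare is then $W(f_p)$ in every round, and each agent takes every position once in any $N$ consecutive rounds.

In both cases, each agent's block average of $\bar u_i^t$ is within $N/m^{15}$ of $W(f_p)$. Thus $\hat d\le N/m^{15}+2\tau\le1/n$, and no ledger changes.

Under the initial ledger, the favoured role has score at most $-m^4+m\cdot m^3=0$, while all other scores are positive. By induction, the agents play their favoured roles throughout the run.

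Allowing for the runs that are not clear and for the search, the epoch average is at least
$$W^*-\frac2n-\frac N{m^{15}}-\frac1n-\frac1{m^{13}}\ \ge\ W^*-\frac4n .\qquad∎$$

We can now prove the main result. Let $R_i(t)=\frac1t\sum_{s\le t}r_i^s$, and let $\bar R(t)$ be the average of $R_i(t)$ over all $N$ agents.

**Theorem 4.** *There is an absolute constant $C_0$ such that, with*
$$\varepsilon_t=C_0NK\,t^{-1/(50K)},$$
*SA-Ledger satisfies the following in every symmetric game and for every $t\ge1$.*

1. *In self-play, $\mathbb E R_i(t)\ge W^*-\varepsilon_t$ for every agent $i$.*
2. *Against any $k$ outsiders, $\mathbb E[\bar R(t)-R_i(t)]\le d_k+\varepsilon_t$ for every learner $i$. For $k=1$ this bound is $\varepsilon_t$.*
3. *No agent can increase $\mathbb ER_i(t)$ by more than $N\varepsilon_t$ by deviating alone from self-play.*

*Moreover, almost surely, $R_i(t)\to W^*$ in self-play, every learner has $\limsup_t(\bar R(t)-R_i(t))\le d_k$, and a single outsider $o$ has $\limsup_tR_o(t)\le W^*$. Self-play is thus a socially optimal Nash equilibrium for long-run average rewards.*

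*Proof.* Call an epoch *good* if all its blocks are accurate and the learners' labels are distinct. Let $n\ge10NK$, so that $m\ge41^3$.

Both $r_i^t-\bar u_i^t$ and $z_i^t-\bar W^t$ are martingale differences whose conditional ranges have length at most 1. By the Azuma–Hoeffding inequality, a given block average exceeds $\tau$ in absolute value with probability at most
$$2\exp(-2m^{15}\tau^2)=2\exp(-m/8).$$
An epoch has at most $2m^{16}$ blocks. It therefore fails to be good with probability at most
$$8Nm^{16}\exp(-m/8)+\binom N2\frac1{n^2}\le\frac{N^2}{n^2}.\tag{3}$$

Define the *error* in round $t$ as $W^*-\bar u_i^t$ for part 1, and as $\bar W^t-\bar u_i^t-d_k$ for part 2. It is always at most 1. By Theorems 2 and 3, its average over a good epoch is at most $3NK/n$, including the search rounds. By (3), its expected epoch average is at most $10NK/n$. This last bound also holds trivially when $n<10NK$.

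Put $q=31(K+1)$, so that $q+1\le47K$. The length $T_n$ of epoch $n$ lies between $(n+1)^q$ and $2(n+1)^q$. If round $t$ belongs to epoch $h$, then
$$\frac{h^{q+1}}{q+1}\le t\le(2h)^{q+1}.$$
The expected total error up to round $t$ is at most
$$\sum_{n<h}\frac{10NK}{n}T_n+T_h\le\Big(\frac{40NK}{q}+2\Big)(h+1)^q .$$
If $h\ge q$, then $(h+1)^q\le3h^q$, and dividing by $t$ gives $O(NK/h)$. If $h<q$, the same estimate follows from $1\le47K/h$. Since $h\ge t^{1/(q+1)}/2$, parts 1 and 2 follow. The case $k=1$ uses Lemma 1(b).

For part 3, we use the identity
$$\sum_{\text{outsiders }o}(R_o-\bar R)=\sum_{\text{learners }i}(\bar R-R_i).\tag{4}$$
Since $\mathbb E\bar R(t)\le W^*$, a single outsider earns at most $W^*+(N-1)\varepsilon_t$ in expectation. Comparing this with part 1 gives the claim.

Finally, by (3) and the Borel–Cantelli lemma, almost surely all but finitely many epochs are good. Since $T_h/t\to0$, the upper limit of the average error is at most 0. Averages of bounded martingale differences tend to 0 almost surely, so the bounds pass to realized rewards. For the same reason $\limsup_t\bar R(t)\le W^*$. This gives convergence in self-play and, with (4), the bound for the outsider. ∎

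Every epoch starts afresh, so the long-run statements also hold after any finite history. An agent that deviates for a while and then rejoins the timetable is forgiven.

## 6 Theoretical Evaluation

### 6.1 Performance in representative games

We first consider *social dilemmas*. By this we mean symmetric games with actions $C$ and $D$, in which $D$ is strictly dominant and a defector earns strictly more than a cooperator whenever both are present. The PD and the public goods game studied in [1] are examples.

**Corollary 2.** *In a social dilemma, the following hold almost surely.*

*(a) Against any number of outsiders, no learner falls behind the group average in the long run, and the outsiders earn at most $W^*$ per member.*

*(b) If there is at least one outsider, and each outsider's average regret against fixed actions vanishes, then the Nash equilibrium $(D,\dots,D)$ is played in a fraction of rounds tending to 1.*

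*Proof.* A defector never has positive lag, so $d_k=0$ for all $k$. Theorem 4 and (4) give (a).

For (b), strict dominance forces the outsiders to defect in all but $o(t)$ of the first $t$ rounds. When they all defect, the learners' total lag is $k$ times the gap between a defector's mean reward and $W$. This is zero if everyone defects, and is at least a positive constant otherwise. By (a), the accumulated lag is at most $o(t)$, so the second case occurs $o(t)$ times. ∎

Thus SA-Ledger provably has the behavior that was observed for SA-PGA in simulations of these games. Next we turn to games that are symmetric only before the players are seated.

**Corollary 3.** *Take any finite $N$-player game. In each round, assign its seats to the agents uniformly at random and tell each agent only its own seat. Then the conclusions of Theorem 4 for self-play and for one outsider hold, with $W^*$ the social optimum of the original game.*

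*Proof.* Let an action be a plan specifying one move for each seat, and let $K$ be the number of plans. The resulting game is symmetric. Its welfare is always an average of welfare values of the original game. It equals the original optimum when all agents use an optimal joint action as their plan. ∎

### 6.2 Limits of any learning rule

The next two theorems show that the hypotheses of Theorem 4 cannot simply be removed. In both, the deviator makes the game look like a different one, as in the impossibility proofs of [3, 4]. Call a rule *optimal* in a game if $\mathbb E\bar R(t)\to W^*$ in self-play.

**Theorem 5.** *Suppose a rule observes its own reward and the exact average reward, and is optimal in every two-player, two-action game, symmetric or not. Then in the PD of Table 1, an agent that always defects earns an expected long-run average of 5 against it.*

*Proof.* Let $G'$ be the game whose rewards at $(a_1,a_2)$ are those of the PD at $(a_1,D)$. Its total reward is 5 when $a_1=C$ and 2 otherwise. So in self-play in $G'$, agent 1 cooperates with expected frequency tending to 1.

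In the PD against a constant defector, agent 1 receives the same feedback for each action as in $G'$. It therefore behaves in the same way. ∎

With this feedback, the goal of [1] is therefore impossible over all general-sum games. Within symmetric games, the choice of the average as feedback also matters.

**Theorem 6.** *Let $\varphi$ be a symmetric function on $[0,1]^N$. Suppose $\varphi(b)=\varphi(b')$ for two vectors that differ in exactly one coordinate. If agents observe only their own reward and $\varphi$ of the reward vector, then no rule is both optimal and a long-run Nash equilibrium in every symmetric $N$-player game with three actions.*

*Proof.* We may assume that the vectors differ in the first coordinate and that $b_1'>b_1$. Call the actions $C$, $S$ and $V$.

In game $G$, everyone receives 0 unless all play $C$. If all play $C$, then with probability $1/2$ everyone receives 1, and otherwise the coordinates of $b$ are dealt to the agents uniformly at random. Let $\mu\ge1/2$ be the resulting mean reward. An optimal rule plays $(C,\dots,C)$ with expected frequency tending to 1.

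Game $G'$ differs from $G$ only when exactly one agent plays $S$ and the rest play $C$. Rewards are then drawn as at $(C,\dots,C)$, except that the $S$-player receives $b_1'$ whenever it is dealt the first coordinate. Put $\kappa=(b_1'-b_1)/(2N)$. The $S$-player's mean reward is $\mu+\kappa$, and the social optimum of $G'$ is $\mu+\kappa/N$.

In $G'$, let an outsider simulate the rule. It plays $S$ when the simulation chooses $C$, and $V$ otherwise. It gives the simulation the feedback that it would have received in $G$.

Replacing $b_1$ by $b_1'$ changes neither $\varphi$ nor anyone else's reward. The learners and the simulation therefore behave exactly as in self-play in $G$. The outsider's expected average reward tends to $\mu+\kappa$. This exceeds $\mu+\kappa/N$, which by symmetry bounds its reward in self-play in $G'$. ∎

Theorem 6 covers constant $\varphi$ (own rewards only), the minimum, the maximum and, for $N\ge3$, the median. In these cases $b_1'$ can be chosen different from 1 and from all coordinates of $b$. The deviator then needs only its own feedback to run the simulation.

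Finally, we bound the rate of convergence.

**Theorem 7.** *Let $H=\binom{N+K-1}{K-1}$. For every rule and every $t\le H/2$, there is a symmetric game in which $\mathbb E\bar R(t)\le W^*-1/2$ in self-play. Hence, for fixed $K$, an error bound $O(Nt^{-\alpha})$ in part 1 of Theorem 4 requires $\alpha\le1/(K-1)$.*

*Proof.* Choose one of the $H$ multisets of $N$ actions uniformly at random. All rewards and signals are 1 when it is played, and 0 otherwise.

Until it is first played, the agents behave as in the game with all rewards zero. In that game they visit at most $t$ multisets in $t$ rounds. They therefore find the chosen one with probability at most $t/H\le1/2$, and some fixed choice gives the first claim.

For the second claim, take $t=\lfloor H/2\rfloor$, use $H\ge N^{K-1}/(K-1)!$, and let $N\to\infty$. ∎

## 7 Conclusion

We showed that an agent's own reward and a noisy estimate of the group average are enough to combine social optimality with resistance to exploitation in every finite symmetric game. The key step is a capped ledger update, which keeps learners synchronized without identifying the deviator or exchanging messages. The result does not extend to all general-sum games, or to reward statistics that can miss a change in one agent's reward.

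SA-Ledger as stated is a theoretical construction, and its time scales are far too long for practical use. Its equilibrium property is exact for long-run average rewards and approximate at finite horizons. Our lower bound lets $N$ grow. It remains open whether, for a fixed number $N\ge3$ of agents, the convergence time can be polynomial in both the number of actions and the inverse accuracy.
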